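\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\setcitestyle{authoryear,round,aysep={}}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\wto}{\Rightarrow}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Central limit theorems via martingales for randomized experiments\\ under approximate local interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of \citet{chin} asserts that the difference-in-means estimator is asymptotically normal in a Bernoulli experiment in which each treatment acts strongly on $o(n^{1/3})$ units and weakly on all the others. The theorem is false as printed: its variance formula omits two terms, and its almost sure condition on weak interference needs some integrability. We give counterexamples on both points and a short proof of the corrected theorem. The proof keeps the full range $o(n^{1/3})$, which is sharp under fourth moments, and allows interference between all pairs of units. It dispenses with the three covariance conditions of the original and with one of its two weak interference conditions. Normality follows from the martingale central limit theorem and Burkholder's inequality by a one-page estimate of the quadratic variation.
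\end{abstract}

\section{Introduction}

Most analyses of randomized experiments suppose that a unit responds to its own treatment and to no other. The usual estimators keep a meaning when this fails: \citet{savje} showed that, under limited interference, they are consistent for an average direct effect. Their limiting distribution is a harder question.

The standard approach uses a dependency graph. If interference is confined to a network of degree $h$, two outcomes may be dependent whenever they share a neighbor, so the dependency graph can have degree of order $h^2$. For an estimator with variance of order $1/n$, the bound of \citet[Theorem 3.6]{ross} then asks for $h=o(n^{1/8})$, and the criterion of \citet{janson88} for bounded outcomes stops short of $n^{1/4}$. Neither applies when all units interfere. Long-range interference has been treated by assuming decay in network distance \citep{leung}, or smooth dependence on the fraction of treated neighbors \citep{liwager,parkwager}.

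\citet[Theorem 2]{chin} proposed a result that needs no such model. Interference is arbitrary within neighborhoods of size $o(n^{1/3})$, and only its total size is restricted outside them. The argument there applies the perturbative form of Stein's method \citep{chatterjee08} to the estimator, through seven lemmas on discrete derivatives and three additional covariance conditions.

This paper makes two contributions. First, we correct the statement, which cannot be proved literally. The variance formula fails already when units interfere in pairs. Normality itself can fail if the weak interference vanishes only almost surely, so we require it to vanish in an averaged $L^4$ sense. This covers the case where it vanishes uniformly. Second, we prove the corrected theorem by a short argument that uses none of the covariance conditions. We know of no earlier complete proof under these hypotheses.

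The proof reveals the treatments one at a time and applies the martingale central limit theorem. This strategy is classical; see, for example, \citet{penrose}. \citet[Theorem B.1]{loomba} use it under interference, with convergence of the quadratic variation as a hypothesis. The closest result in form is that of \citet[Theorem 4.1]{janson21}, who proves by martingales a theorem for $m$-dependent sequences with the same Lyapunov ratio as ours; in that setting the exponent $1/3$ goes back to \citet{berk}. Our part is the bound on the variance of the quadratic variation for arbitrary neighborhoods, with weak dependence outside them. It borrows two ideas. One is to apply a variance inequality to a squared gradient, as in the second order Poincar\'e inequalities of \citet{chatterjee09}. The other is the counting behind the variance drop inequality of \citet{madiman}.

Section~\ref{sec:setup} fixes notation. Section~\ref{sec:general} states a limit theorem for sums of functions of independent variables, and Section~\ref{sec:main} applies it to the difference in means. Section~\ref{sec:examples} gives the counterexamples and Section~\ref{sec:discussion} closes with remarks. The appendix contains the proofs.

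\section{Setup}
\label{sec:setup}

There are $n$ units, indexed by $[n]$, with random treatments $\bW=(W_1,\dots,W_n)\in\{0,1\}^n$. The outcome $Y_i=Y_i(\bW)$ is a fixed function of all the treatments. Write $\bW_{-i}$ for $\bW$ without its $i$th coordinate, and $Y_i^{(w)}$ for the function of $\bW_{-i}$ obtained from $Y_i$ by setting $W_i=w$. Put
\[
\bar Y^{(w)}=\frac1n\sum_i Y_i^{(w)},\qquad \mu_w=\E\bar Y^{(w)},\qquad T=\bar Y^{(1)}-\bar Y^{(0)}.
\]
The estimand is the expected average treatment effect $\tau=\E T=\mu_1-\mu_0$. With $N_1=\sum_iW_i$ and $N_0=n-N_1$, the estimator is
\[
\hat\tau=\bar Y_1-\bar Y_0,\qquad \bar Y_1=\frac1{N_1}\sum_iW_iY_i,\qquad \bar Y_0=\frac1{N_0}\sum_i(1-W_i)Y_i,
\]
where the mean of an empty group is zero.

Limits are taken along a sequence of populations, and we usually omit the index $n$. The letter $C$ denotes constants that do not depend on $n$. We write $|\cdot|$ for the Euclidean norm and $\|F\|_p=(\E|F|^p)^{1/p}$, for scalar or vector $F$. For a function $F$ of $\bW$, let
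\[
\Delta_kF=F(\bW)-F(\bW^k),
\]
where $\bW^k$ is $\bW$ with $W_k$ replaced by an independent copy.

The regularity conditions are Assumptions 1--3 of \citet{chin}. The third is needed only for the variance formula.

\begin{assumption}[Bernoulli design]
\label{asm:design}
The $W_i$ are independent with $\P(W_i=1)=\pi$. If $\pi$ depends on $n$, it tends to a limit in $(0,1)$, also written $\pi$ in limiting formulas.
\end{assumption}

\begin{assumption}[Fourth moments]
\label{asm:moments}
$\E Y_i^4\le C$ for all $i$ and $n$.
\end{assumption}

\begin{assumption}[Limiting moments]
\label{asm:limits}
There are finite limits
\begin{gather*}
\sigma_w^2=\lim\frac1n\sum_i\E(Y_i^{(w)}-\bar Y^{(w)})^2\quad(w=0,1),\qquad \sigma_\tau^2=\lim n\var(T),\\
\sigma_{01}=\lim\frac1n\sum_i\E\big[(Y_i^{(1)}-\bar Y^{(1)})(Y_i^{(0)}-\bar Y^{(0)})\big].
\end{gather*}
\end{assumption}

\section{A central limit theorem for approximate read-$h$ families}
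\label{sec:general}

In this section $W_1,\dots,W_n$ may be any independent random variables. Functions of $\bW$ form a \emph{read-$h$ family} if each $W_k$ enters at most $h$ of them \citep{gavinsky}. We also allow $W_k$ a small total effect on the remaining functions.

For a square integrable function $F$ of $\bW$, define the martingale differences
\[
D_kF=\E[F\mid W_1,\dots,W_k]-\E[F\mid W_1,\dots,W_{k-1}],\qquad DF=(D_1F,\dots,D_nF).
\]
They are orthogonal and sum to $F-\E F$. By independence, each conditional expectation is an integral over the later coordinates. Hence
\begin{equation}
\label{eqn:basic}
\var(F)=\sum_k\|D_kF\|_2^2,\qquad D_kF=\E[\Delta_kF\mid W_1,\dots,W_k].
\end{equation}
For the same reason, if $F$ does not involve $W_k$, then $D_kF=0$ and the vector $DF$ does not involve $W_k$. We use two textbook results.

\begin{lemma}[Burkholder's inequality; \citealp{hall}, Theorem 2.10]
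\label{lem:burkholder}
There is an absolute constant $C$ such that $\|DF\|_4\le C\|F\|_4$.
\end{lemma}

\begin{lemma}[\citealp{mcleish}, Theorem 2.3]
\label{lem:mcleish}
For each $n$, let $d_1,\dots,d_n$ be martingale differences. If $\E\max_kd_k^2\to0$ and $\sum_kd_k^2\to1$ in probability, then $\sum_kd_k\wto N(0,1)$.
\end{lemma}

\begin{theorem}
\label{thm:general}
For each $n$, let $X_1,\dots,X_n$ be functions of $\bW$ with finite fourth moments, whose sum $S$ has variance one. Let $\cN_1,\dots,\cN_n$ be nonrandom subsets of $[n]$ of size at most $h$, where $h\ge1$. Define
\[
\delta_k=\bigg\|\sum_{i\notin\cN_k}|\Delta_kX_i|\bigg\|_4,\qquad
\gamma=\bigg(h^3\sum_i\E X_i^4\bigg)^{1/4}+\bigg(\sum_k\delta_k^2\bigg)^{1/2}.
\]
If $\gamma\to0$, then $S-\E S\wto N(0,1)$.
\end{theorem}

The idea is clearest when every $\delta_k$ is zero. We must show that $Q=|DS|^2$ has small variance. The vector $DS-\sum_{i\in\cN_k}DX_i$ does not involve $W_k$, so $D_k$ annihilates its squared length. Expanding the square gives
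\[
D_kQ=2\sum_{i\in\cN_k}D_k\ip{DX_i}{DS}-\sum_{i,j\in\cN_k}D_k\ip{DX_i}{DX_j}.
\]
The inner products on the right carry no index $k$, so orthogonality takes care of the sum over $k$. We never count neighbors of neighbors, which is where a dependency graph loses. The proof is in Appendix~\ref{app:general}.

\section{A central limit theorem for the difference in means}
\label{sec:main}

We return to the experiment. The set $\cN_k$ now holds the units on which the treatment of unit $k$ may act strongly, and
\[
I_k=\sum_{i\notin\cN_k}|\Delta_kY_i|
\]
is its total effect on all other units.

\begin{assumption}[Approximate local interference]
\label{asm:local}
There are nonrandom sets $\cN_k\ni k$ of size at most $h=o(n^{1/3})$ such that
\[
\varepsilon^2:=\frac1n\sum_k\|I_k\|_4^2\to0.
\]
\end{assumption}

For comparison, Assumption 6 of \citet{chin} takes the neighborhoods from an undirected graph of degree $o(n^{1/3})$. It asks that both $I_k$ and the incoming sum $\sum_{i\notin\cN_k}|\Delta_iY_k|$ tend to zero almost surely, for every $k$. The proof there takes expectations of these sums and averages over units, which requires uniformity and integrability. If the convergence is uniform over units and assignments, Assumption~\ref{asm:local} follows, after adding $k$ to its own neighborhood. It also follows if $\max_kI_k\to0$ almost surely and $\max_kI_k^4$ is uniformly integrable. Example~\ref{ex:majority} shows that almost sure convergence alone is not enough.

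Assumption 5 of that paper further requires each of the sums
\begin{equation}
\label{eqn:covs}
\sum_{i,j}|\cov(Y_i,Y_j)|,\qquad
\sum_i\sum_{r,j\ne i}|\cov(\Delta_iY_r,Y_j)|,\qquad
\sum_{i,j}\sum_{r\ne i}\sum_{s\ne j,r}|\cov(\Delta_iY_r,\Delta_jY_s)|
\end{equation}
to be $o(n^2)$. The conclusion asserted there is
\begin{equation}
\label{eqn:claim}
\sqrt n(\hat\tau-\tau)\wto N(0,\sigma_*^2)\quad\text{and}\quad n\var(\hat\tau)\to\sigma_*^2:=\frac{1-\pi}{\pi}\sigma_1^2+\frac{\pi}{1-\pi}\sigma_0^2+2\sigma_{01}+\sigma_\tau^2.
\end{equation}
We impose no condition on the sums \eqref{eqn:covs} or on the incoming sums.

To state the correct variance, let $\partial_iF$ be the value of $F$ at $W_i=1$ minus its value at $W_i=0$. Put $p=\pi(1-\pi)$ and
\[
R_i=\frac{Y_i^{(1)}-\mu_1}{\pi}+\frac{Y_i^{(0)}-\mu_0}{1-\pi},\qquad
\kappa_n=\frac{p^2}{n}\sum_{i\ne j}\E[\partial_jR_i\,\partial_iR_j]+2p\sum_i\E[R_i\,\partial_iT].
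\]

\begin{theorem}
\label{thm:main}
Suppose that Assumptions~\ref{asm:design}, \ref{asm:moments} and \ref{asm:local} hold, and let $V_n=n\var(\hat\tau)$.
\begin{enumerate}
\item[(a)] If $V_n\to\sigma^2\in[0,\infty)$, then
\[
\sqrt n(\hat\tau-\tau)\wto N(0,\sigma^2).
\]
If $\liminf V_n>0$, then $\sqrt{n/V_n}\,(\hat\tau-\tau)\wto N(0,1)$, whether or not $V_n$ converges.
\item[(b)] If Assumption~\ref{asm:limits} also holds, then
\[
V_n=\sigma_*^2+\kappa_n+o\big(1+V_n^{1/2}\big).
\]
In particular, \eqref{eqn:claim} holds if and only if $\kappa_n\to0$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:main}, replaces $\sqrt n(\hat\tau-\tau)$ by its usual linearization
\begin{equation}
\label{eqn:linear}
S=\sum_iX_i,\qquad X_i=\frac1{\sqrt n}\left[\frac{W_i}{\pi}(Y_i-\mu_1)-\frac{1-W_i}{1-\pi}(Y_i-\mu_0)\right],
\end{equation}
and applies Theorem~\ref{thm:general}. Linearizing first means that the random denominators are never differentiated.

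The first term of $\kappa_n$ comes from pairs of units that affect each other. The second is twice the covariance between $\sqrt n\,T$ and the rest of $S$. Related terms appear in the study of conventional variance estimators by \citet{savje}, and a cross term of the second kind appears in \citet[Theorem 4]{liwager}. The derivation of \eqref{eqn:claim} misses both because it conditions on all the $Y_i^{(w)}$ and then treats $\bW$ as if its law were unchanged.

\section{Counterexamples}
\label{sec:examples}

Throughout this section $\pi=1/2$, $\xi_i=2W_i-1$ and $\chi_B=\prod_{j\in B}\xi_j$. When $\mu_0=\mu_1=0$, the summands in \eqref{eqn:linear} are $X_i=2n^{-1/2}\xi_iY_i$. In Examples~\ref{ex:blocks} and~\ref{ex:sharp}, Lemma~\ref{lem:linear} of the appendix shows that $\sqrt n(\hat\tau-\tau)-S\to0$ in $L^2$.

\subsection{Failure of the variance formula}

\begin{example}
\label{ex:blocks}
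Form $\lfloor n/m\rfloor$ disjoint blocks of size $m$, where $2\le m=o(n^{1/3})$. Set $Y_i=\chi_{B\setminus\{i\}}$ for $i$ in block $B$, and $Y_i=0$ for leftover units. With the blocks as neighborhoods, there is no weak interference at all. Each sum in \eqref{eqn:covs} is $O(nm^3)=o(n^2)$, since its terms are bounded and vanish unless all indices lie in one block.

Here $Y_i^{(0)}=Y_i^{(1)}=Y_i$, and the outcomes in the blocks are centered and orthonormal. Thus $\sigma_0^2=\sigma_1^2=\sigma_{01}=1$ and $\sigma_\tau^2=0$. Every hypothesis of \citet[Theorem 2]{chin} holds, whatever the mode of convergence, and $\sigma_*^2=4$. However, $S=2mn^{-1/2}\sum_B\chi_B$, so $V_n\sim4m$.

For pairs, the limiting law is therefore $N(0,8)$ and not $N(0,4)$. If $m$ alternates between $2$ and $3$, or tends to infinity, then $V_n$ has no finite limit.
\end{example}

\subsection{Failure of normality}

\begin{example}[Almost sure convergence is not enough]
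\label{ex:majority}
Let all populations draw their treatments from one independent sequence $W_1,W_2,\dots$. Let $m$ be the largest power of $3$ not exceeding $n^{1/3}$, and set
\[
M=\operatorname{sign}(\xi_1+\dots+\xi_m),\qquad Y_i=n^{-1/2}W_iM.
\]
If $|\xi_1+\dots+\xi_m|\ge3$, no single treatment can change $M$. The complementary event has probability $O(m^{-1/2})$, which is summable over powers of $3$. So, almost surely for all large $n$, we have $\Delta_kY_i=0$ for all $i\ne k$ and $|\Delta_kY_k|\le n^{-1/2}$ for all $k$. The outgoing and incoming sums therefore tend to zero almost surely, uniformly over units, even for the empty graph.

For $i\ne k$ and $k>m$, the difference $\Delta_kY_i$ vanishes identically. The sums \eqref{eqn:covs} are thus $O(n)$, $O(mn)$ and $O(m^2n)$, all of which are $o(n^2)$. Since $|Y_i|\le n^{-1/2}$ and $\sqrt n\,T=M+O(m/n)$, Assumptions~\ref{asm:design}--\ref{asm:limits} hold with $\sigma_*^2=\sigma_\tau^2=1$. Yet $\sqrt n\,\hat\tau=M$ whenever $N_1>0$, and $\sqrt n\,\tau\to0$. The limiting law is uniform on $\{-1,1\}$.
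\end{example}

\begin{example}[The exponent $1/3$ is sharp]
\label{ex:sharp}
Let $m=2^\ell$ with $\ell\ge3$, and divide $n=m^3$ units into blocks of size $m$. Let $J_B$ indicate that the first $2\ell$ units of block $B$ are all treated, so that $\E J_B=m^{-2}$. For $i\in B$ set $Y_i=\sqrt m\,\chi_{B\setminus\{i\}}J_B$. Then $\E Y_i^4=1$, and Assumption~\ref{asm:local} holds with $\varepsilon=0$, except that $h=n^{1/3}$. Since $m-2\ell\ge2$, each $Y_i$ is odd in some $\xi_j$ with $j\ne i$, so $\mu_0=\mu_1=0$. Hence $S=2\sum_B\chi_BJ_B$. This has variance $4$ and takes only integer values. Thus $V_n\to4$, but $\sqrt n(\hat\tau-\tau)$ does not converge to $N(0,4)$.
\end{example}

\section{Discussion}
\label{sec:discussion}

The range $o(n^{1/3})$ proposed by \citet{chin} is the right one under fourth moments, and only outgoing influence has to be restricted. A single outcome may depend strongly on any number of treatments. Example~\ref{ex:sharp} uses unbounded outcomes, and we have not determined the best exponent for bounded ones.

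Theorem~\ref{thm:general} also applies directly to the Horvitz--Thompson estimator. It is unbiased for $\tau$, and equals $S/\sqrt n$ when $\mu_0$ and $\mu_1$ are replaced by zero in \eqref{eqn:linear}. So Theorem~\ref{thm:main}(a) holds for it as well, with its own variance.

We have not addressed variance estimation. Example~\ref{ex:blocks} shows that even exact knowledge of $\sigma_*^2$ would not give valid confidence intervals under these assumptions.

\appendix

\section{Proof of Theorem~\ref{thm:general}}
\label{app:general}

Let $(F_t)$ be any finite family of square integrable functions of $\bW$, and let $A_1,\dots,A_n$ be nonrandom sets of at most $m$ indices each. The Cauchy--Schwarz inequality and \eqref{eqn:basic} give
\begin{equation}
\label{eqn:count}
\sum_k\bigg\|\sum_{t\in A_k}D_kF_t\bigg\|_2^2\le m\sum_t\sum_k\|D_kF_t\|_2^2\le m\sum_t\E F_t^2.
\end{equation}
Each $F_t$ may depend on all of $\bW$.

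\begin{proof}[Proof of Theorem~\ref{thm:general}]
Write $v_i=DX_i$, with coordinates $v_{ik}=D_kX_i$. Put $v=DS=\sum_iv_i$ and $Q=|v|^2$, so that $\E Q=1$. By Lemma~\ref{lem:mcleish}, it suffices to show that $\E\max_k(D_kS)^2\to0$ and $\var(Q)\to0$.

\medskip\noindent\emph{Step 1: the increments.} Define
\[
a_k=\sum_{i\in\cN_k}v_i,\qquad \alpha_k=\sum_{i\notin\cN_k}|v_{ik}|,\qquad
Z=\max\bigg\{\Big(h^3\sum_i|v_i|^4\Big)^{1/4},\ \Big(\sum_k\alpha_k^2\Big)^{1/2}\bigg\}.
\]
By \eqref{eqn:basic} and Jensen's inequality, $\|\alpha_k\|_4\le\delta_k$, so $\|\sum_k\alpha_k^2\|_2\le\sum_k\delta_k^2$. By Lemma~\ref{lem:burkholder}, $\E|v_i|^4\le C\,\E X_i^4$. Therefore $\|Z\|_4\le C\gamma$. H\"older's inequality gives $|a_k|\le Z$. Hence $|D_kS|\le|a_k|+\alpha_k\le2Z$ for every $k$, and $\E\max_k(D_kS)^2\to0$.

\medskip\noindent\emph{Step 2: the inner products.} Let $g$ be the Frobenius norm of the matrix $\sum_iv_iv_i^{\top}$, whose $k$th column is $\sum_iv_{ik}v_i$. Since the Frobenius norm dominates the operator norm,
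\begin{equation}
\label{eqn:gram}
\sum_{i,j}\ip{v_i}{v_j}^2=g^2,\qquad \sum_i\ip{v_i}{v}^2\le gQ.
\end{equation}
Because $\sum_i|v_i|^4\le Z^4/h^3$, at most $h$ indices satisfy $|v_i|>Z/h$. In the $k$th column, apply Cauchy--Schwarz to these indices together with those of $\cN_k$, and use $|v_i|\le Z/h$ for the rest:
\[
\bigg|\sum_iv_{ik}v_i\bigg|\le\bigg(2h\sum_iv_{ik}^2|v_i|^2\bigg)^{1/2}+\frac Zh\,\alpha_k.
\]
Taking the Euclidean norm in $k$ yields the pointwise bound
\begin{equation}
\label{eqn:g}
g\le\bigg(2h\sum_i|v_i|^4\bigg)^{1/2}+\frac{Z^2}{h}\le\frac{3Z^2}{h}.
\end{equation}

\medskip\noindent\emph{Step 3: the quadratic variation.} Let $B_k=\sum_{i\notin\cN_k}X_i$ and $r_k=D\big(B_k-\E[B_k\mid\bW_{-k}]\big)$. The function in parentheses equals $\E[\Delta_kB_k\mid\bW]$, so Lemma~\ref{lem:burkholder} gives $\|r_k\|_4\le C\delta_k$. The vector
\[
v-a_k-r_k=D\big(\E[B_k\mid\bW_{-k}]\big)
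\]
does not involve $W_k$. Hence $D_kQ=D_k\big(|v|^2-|v-a_k-r_k|^2\big)$, that is,
\[
D_kQ=2\sum_{i\in\cN_k}D_k\ip{v_i}{v}-\sum_{i,j\in\cN_k}D_k\ip{v_i}{v_j}+D_k\ip{r_k}{2v-2a_k-r_k}.
\]
Let $s=\var(Q)^{1/2}=(\sum_k\|D_kQ\|_2^2)^{1/2}$, which is finite by Lemma~\ref{lem:burkholder}. We bound the first two terms by \eqref{eqn:count}, with $m=h$ and $m=h^2$, and then by \eqref{eqn:gram}. For the third we use that $D_k$ is a contraction in $L^2$. By the triangle inequality, Cauchy--Schwarz and \eqref{eqn:g},
\begin{align*}
s&\le2\big(h\,\E[gQ]\big)^{1/2}+h\|g\|_2+\bigg(\sum_k\|r_k\|_4^2\,\|2v-2a_k-r_k\|_4^2\bigg)^{1/2}\\
&\le2\sqrt3\,\|Z\|_4\|v\|_4+3\|Z\|_4^2+C\gamma\big(\|v\|_4+\|Z\|_4+\gamma\big)\\
&\le C\gamma\big(\|v\|_4+\gamma\big).
\end{align*}
Finally, $\|v\|_4=(\E Q^2)^{1/4}=(1+s^2)^{1/4}\le1+s$. Thus $s\le C\gamma(1+s+\gamma)$, and $\gamma\to0$ forces $s\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
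\label{app:main}

Here $S$ and $X_i$ are as in \eqref{eqn:linear}. Since $Y_i^{(w)}$ is independent of $W_i$, Assumptions~\ref{asm:design} and~\ref{asm:moments} give $\|Y_i^{(w)}\|_4\le C$, $|\mu_w|\le C$ and $\E S=0$.

\subsection{A linearization lemma}

\begin{lemma}
\label{lem:linear}
Suppose that Assumptions~\ref{asm:design}, \ref{asm:moments} and \ref{asm:local} hold, with the condition on $h$ relaxed to $h=o(n)$. Then $\var(\bar Y^{(w)})\to0$ for $w=0,1$, and $\|\sqrt n(\hat\tau-\tau)-S\|_2\to0$.
\end{lemma}

\begin{proof}
By symmetry we consider only the treated group. Take either $F_i=Y_i^{(1)}$ for all $i$, or $F_i=W_i(Y_i-\mu_1)/\pi$ for all $i$. In both cases $\|F_i\|_4\le C$, and $\|D_kF_i\|_2\le\|\Delta_kF_i\|_2\le C\|\Delta_kY_i\|_2$ for $i\ne k$. Use \eqref{eqn:count} for the indices in $\cN_k$ and Cauchy--Schwarz for the others:
\[
\var\bigg(\frac1n\sum_iF_i\bigg)\le\frac{2h}{n^2}\sum_i\E F_i^2+\frac2n\sum_k\sum_{i\notin\cN_k}\|D_kF_i\|_2^2\le C\Big(\frac hn+\varepsilon^2\Big)\to0.
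\]
The first choice of $F_i$ gives $\var(\bar Y^{(1)})\to0$. The second shows that the centered variable
\[
U=\frac1{n\pi}\sum_iW_i(Y_i-\mu_1)=\frac{N_1}{n\pi}(\bar Y_1-\mu_1)
\]
tends to zero in $L^2$. It is bounded in $L^4$, so it tends to zero in $L^3$. The event $N_1<n\pi/2$ has exponentially small probability, and $\|\bar Y_1-\mu_1\|_4\le Cn$. By H\"older's inequality,
\[
\|\bar Y_1-\mu_1\|_3\le2\|U\|_3+Cn\,\P(N_1<n\pi/2)^{1/12}\to0.
\]
The sixth central moment of $N_1$ is $O(n^3)$, so
\[
\sqrt n\,\|\bar Y_1-\mu_1-U\|_2\le\sqrt n\,\Big\|1-\frac{N_1}{n\pi}\Big\|_6\,\|\bar Y_1-\mu_1\|_3\to0.
\]
Combining this with the same estimate for the control group proves the lemma.
\end{proof}

\subsection{Proof of main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Lemma~\ref{lem:linear} gives
\begin{equation}
\label{eqn:sd}
V_n^{1/2}-\|S\|_2\to0.
\end{equation}
We have $\E X_i^4\le Cn^{-2}$, and $|\Delta_kX_i|\le Cn^{-1/2}|\Delta_kY_i|$ for $i\ne k$. If $\liminf V_n>0$, the summands $X_i/\|S\|_2$ therefore satisfy, for large $n$,
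\[
\gamma\le C\big((h^3/n)^{1/4}+\varepsilon\big)\to0.
\]
Theorem~\ref{thm:general} gives $S/\|S\|_2\wto N(0,1)$. By Lemma~\ref{lem:linear} and \eqref{eqn:sd}, the same holds for $\sqrt{n/V_n}\,(\hat\tau-\tau)$. This also settles the case $V_n\to\sigma^2>0$. If $V_n\to0$, then $S$ and $\sqrt n(\hat\tau-\tau)$ tend to zero in $L^2$.

(b) Rearranging \eqref{eqn:linear} gives
\[
S=\sqrt n\,(T-\tau)+\frac1{\sqrt n}\sum_i(W_i-\pi)R_i.
\]
For every $F$ we have $\E[(W_i-\pi)F]=p\,\E[\partial_iF]$. Since $R_i$ does not involve $W_i$, it follows that
\begin{gather*}
\E[(W_i-\pi)R_i(T-\tau)]=p\,\E[R_i\,\partial_iT],\\
\E[(W_i-\pi)(W_j-\pi)R_iR_j]=p^2\,\E[\partial_jR_i\,\partial_iR_j]\qquad(i\ne j).
\end{gather*}
With $\bar R=n^{-1}\sum_iR_i$, expanding the square now gives the exact identity
\[
\E S^2=n\var(T)+\frac pn\sum_i\E(R_i-\bar R)^2+p\,\E\bar R^2+\kappa_n.
\]
By Assumption~\ref{asm:limits}, the first two terms together tend to $\sigma_*^2$. By Lemma~\ref{lem:linear}, $\E\bar R^2\to0$. By \eqref{eqn:sd}, $V_n-\E S^2=o(1+V_n^{1/2})$. This proves the formula for $V_n$. It shows that $V_n\to\sigma_*^2$ if and only if $\kappa_n\to0$, and the last assertion follows from (a).
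\end{proof}

\end{document}
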